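\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\n}{\mathsf n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{Rearrangement and Zamir--Feder type inequalities\\ for convex bodies in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
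\maketitle

\begin{abstract}
Melbourne asked whether the volume of a linear image $\sum_i b_i\otimes A_i$ of a product of sets $A_i\subseteq\R^d$ is smallest, for given volumes, when the sets are balls. For $d=1$ this is a theorem of Zamir and Feder. We prove it for arbitrary vectors $b_i$ and for convex bodies whose volume radii have ratios at most $\Lambda$, once $d$ exceeds a threshold depending on the $b_i$ and on $\Lambda$. Under the same assumptions, for irreducible families of pairwise non-parallel vectors, homothetic ellipsoids are the only extremizers, and the deficit controls the squared distance from them with a constant independent of $d$.
\end{abstract}

\section{Introduction}

Write $|A|$ for the volume of a set and $A^*$ for the centered Euclidean ball of that volume. The Brunn--Minkowski inequality (BMI) says that $|\sum_iA_i|\ge|\sum_iA_i^*|$. For subsets of the line, the sum may be replaced by any linear map.

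\begin{thm}[Zamir, Feder \cite{ZF}]
For $b_1,\dots,b_m\in\R^n$ and nonempty compact $A_1,\dots,A_m\subset\R$,
\[
|b_1A_1+\dots+b_mA_m|\ge|b_1A_1^*+\dots+b_mA_m^*|.
\]
\end{thm}

For $b\in\R^n$ and $y\in\R^d$ let $b\otimes y=by^T$, an element of $\M=\R^{n\times d}$. Melbourne \cite{Mel} showed that the Pr\'ekopa--Leindler inequality improves under rearrangement. He then asked for a rearrangement form of Barthe's inequality \cite{Bar}, dual to the theorem of Brascamp, Lieb and Luttinger \cite{BLL}. For sets $A_i\subset\R^d$, his question is whether
\begin{equation}\label{eq:main}
\Big|\sum_{i=1}^m b_i\otimes A_i\Big|\ \ge\ \Big|\sum_{i=1}^m b_i\otimes A_i^*\Big| .
\end{equation}
The case $n=1$ is the BMI and the case $d=1$ is the theorem above. Our main result treats every linear map, for convex bodies of high dimension.

\begin{thm}\label{thm:main}
Let $b_1,\dots,b_m$ span $\R^n$ and let $\Lambda\ge1$. There is $d_0=d_0(b,\Lambda)$ such that \eqref{eq:main} holds whenever $d\ge d_0$ and $A_1,\dots,A_m\subset\R^d$ are convex bodies with $|A_i|\le\Lambda^d|A_j|$ for all $i,j$.
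\end{thm}

Call a spanning family $b$ \emph{simple} if $n\ge2$, no two of its vectors are linearly dependent, and it is irreducible, that is, it cannot be split into two nonempty parts spanning complementary subspaces. Theorem \ref{thm:main} reduces to simple families, and for these we prove more.

\begin{thm}\label{thm:stab}
Let $b$ be simple and $\Lambda\ge1$. There are $d_0$ and $c>0$, depending only on $b$ and $\Lambda$, such that for $d\ge d_0$ and convex bodies $K_i\subset\R^d$ with $|K_i|\le\Lambda^d|K_j|$,
\[
\Big|\sum_i b_i\otimes K_i\Big|\ge(1+c\,\mathcal A^2)\Big|\sum_i b_i\otimes K_i^*\Big|,
\qquad
\mathcal A=\inf\sum_i\frac{|K_i\triangle\mathcal E_i|}{|K_i|}.
\]
The infimum is over homothetic ellipsoids $\mathcal E_i$ with $|\mathcal E_i|=|K_i|$. In particular, in this range equality holds in \eqref{eq:main} exactly for homothetic ellipsoids.
\end{thm}

Earlier work with $n,d\ge2$ concerns mainly one example. If $m=n+1$, the vectors are $-e_1,\dots,-e_n,\sum e_i$, and all the bodies are equal, then \eqref{eq:main} is Schneider's conjecture on the higher order difference body \cite{Sch}. This is known in the plane, where every symmetric body is extremal, so Theorem \ref{thm:stab} needs some lower bound on $d$. For symmetric bodies in $\R^3$ it is equivalent to Petty's conjecture on projection bodies, see \cite{HLLP}, which was recently proved in \cite{CFLXX} for $d=3$ and in \cite{OAI} for $d\ge4$. Haddad, Langharst, Livshyts and Putterman \cite{HLLP} prove Schneider's conjecture up to a factor exponential in $nd$, and show that Steiner symmetrization can increase the left side of \eqref{eq:main}. For general $b$, Barthe's inequality applied to indicators gives \eqref{eq:main} up to a factor of order $d^{(n-1)/2}$.

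Our proof does not symmetrize. Its global part shows that near minimizers are close to ellipsoids. It starts from Lehec's stochastic proof of Barthe's inequality \cite{Leh}, estimates the deficit in the manner of Eldan and Mikulincer \cite{EM}, and recovers the missing power of $d$ by varying the weights in the sum. The recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture, see \cite{BKL}, is used here. The local part exploits the freedom in writing a point as $\sum b_i\otimes y_i$. Such a division into a global and a spectral step is familiar from work on the maximizers of the Brascamp--Lieb--Luttinger functional \cite{CO}.

Section \ref{sec:pre} fixes the normalization and lists the results we quote. Section \ref{sec:global} is the global part. Section \ref{sec:dec} constructs decompositions near the ball, and Section \ref{sec:local} uses them to finish the proof. Section \ref{sec:app} gives a functional form and closes with a question.

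\section{Preliminaries}\label{sec:pre}

\subsection{Normalization}

Theorem \ref{thm:stab} implies Theorem \ref{thm:main}. Indeed, zero vectors may be dropped. Parallel vectors $t_jb$ contribute $b\otimes\sum t_jA_j$, and by the BMI $\sum t_jA_j$ contains a convex body with the volume of $\sum t_jA_j^*$. If the family splits, both sides of \eqref{eq:main} factor. What remains are simple families and single vectors.

So let $b$ be simple. Absorbing the volume radii into the $b_i$, assume $|K_i|=|B|$, where $B$ is the unit ball of $\R^d$. Following Lewis \cite{Lew}, maximize $\det T$ subject to $\sum|Tb_i|\le n$, and replace $b_i$ by $Tb_i=c_ia_i$ with $|a_i|=1$. With $\rho_{ij}=a_i\cdot a_j$ we then have
\[
\sum_ic_ia_ia_i^T=I,\qquad\sum_ic_i=n,\qquad\sum_jc_j\rho_{ij}^2=1 .
\]
For given $b$ and $\Lambda$, the data $(c_i,a_i)$ stay in a compact set of simple families. Unindexed constants $c,C>0$ depend only on this set. The graph $\{\rho_{ij}\ne0\}$ is connected, so for $i\neq j$ and for elements $\phi_i$ of a Hilbert space,
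\begin{equation}\label{eq:gap}
c\le c_i\le1-c,\quad|\rho_{ij}|\le1-c,\quad
\sum_{i,j}c_ic_j\rho_{ij}^2|\phi_i-\phi_j|^2\ge c\sum_{i,j}|\phi_i-\phi_j|^2 .
\end{equation}
For a matrix $\Xi$ we have $a_i\cdot\Xi a_i=\sum_jc_j\rho_{ij}\,a_i\cdot\Xi a_j$. With \eqref{eq:gap} this gives
\begin{equation}\label{eq:eig}
|\Xi a_i-\lambda_ia_i|\le\epsilon\ \text{ for all }i\quad\Longrightarrow\quad|\lambda_i-\lambda_j|\le C\epsilon .
\end{equation}
The numbers $\zeta_i^{j}=\delta_{ij}-c_j\rho_{ij}$ satisfy $\sum_ic_i\zeta_i^ja_i=0$ and $\zeta_j^j\ge c$. For $x\in\M$ put $x_i=x^Ta_i$, so that $x=\sum c_ia_i\otimes x_i$.

Let $N=nd$, and let
\[
Z=\sum_ic_ia_i\otimes K_i,\qquad Z_*=\sum_ic_ia_i\otimes B .
\]
The support function of $Z_*$ is $h_*(\theta)=\sum c_i|\theta_i|\le\sqrt n|\theta|$. Hence $Z_*$ lies in the Euclidean ball of radius $\sqrt n$, whose volume we call $V_0$. After translations and a common volume preserving linear map, we may assume that
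\begin{equation}\label{eq:pos}
\text{each $K_i$ has centroid $0$, and }\ \sum_ic_i\int_{K_i}yy^T\,dy\ \text{ is a multiple of }I.
\end{equation}
Let $\|\cdot\|_i$, $g$, $g_*$ be the gauges of $K_i$, $Z$, $Z_*$. On the unit sphere, with uniform probability $\sigma$, put
\[
\Omega_i(u)=-d\log\|u\|_i,\qquad\cH=\sum_i\int(e^{\Omega_i/2}-1)^2\,d\sigma .
\]
Then $\int e^{\Omega_i}d\sigma=1$ and $|K_i\triangle B|/|B|\le2\sqrt\cH$. If Theorem \ref{thm:stab} fails, there is therefore a sequence of examples with
\begin{equation}\label{eq:contra}
d\to\infty,\qquad\cH>0,\qquad|Z|\le(1+o(\cH))\,|Z_*| .
\end{equation}
We fix such a sequence through Section \ref{sec:local}. All asymptotic notation refers to it.

\subsection{Results used}

\begin{enumerate}
\item[(T1)] A log-concave probability measure $\nu$ has Poincar\'e constant at most $C\|\Cov\nu\|_{op}$ \cite{BKL}.
\item[(T2)] For a polynomial $q$ of degree at most $2$ and the uniform measure on a convex body, $\|q\|_2$ is at most $C$ times the median of $|q|$ \cite{CW}.
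\item[(T3)] If two bounded lower semicontinuous functions have positive integrals over a convex body, they both have positive integrals for some log-concave probability measure on a segment \cite{LS}.
\item[(T4)] The Ornstein--Uhlenbeck semigroup $T_\tau=e^{\tau\mathcal L}$ is contractive on $L^p(\gamma_d)$, $1<p\le2$, in a sector of angle $c(p-1)$. Thus $\|\tau\mathcal LT_\tau\|_{p\to p}\le C/(p-1)$ \cite{St}. Here $\gamma_d$ is the standard Gaussian measure.
\item[(T5)] Write $\psi_k$ for the component of $\psi\in L^2(\sigma)$ in the harmonics of degree $k$, and $\|\psi\|$ for the $L^2$ norm. For a probability density $\varrho$, the bound $W_2\le2\|\cdot\|_{\dot H^{-1}}$ of \cite{Pey} gives $d\,W_2^2(\sigma,\varrho\sigma)\le C\sum_{k\ge1}\|\varrho_k\|^2/k$.
\item[(T6)] Harmonics of degree $k$ satisfy $\|q\|_4\le C_k\|q\|$ \cite{Bec}. By duality, if $|\psi|\le\one_A$ and $\sigma(A)\to0$, then $\|\psi_k\|^2=o(\sigma(A))$ for each $k$. Hence also $\sum_{k\ge1}\|\psi_k\|^2/k=o(\sigma(A))$.
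\item[(T7)] If $(u,u')$ is a uniformly rotated pair of unit vectors with $u\cdot u'=\rho$, then $\E\,\phi(u)\psi(u')=\sum_kP_k(\rho)\langle\phi_k,\psi_k\rangle$. Here $P_k(\rho)=\E(\rho+\mathrm i\sqrt{1-\rho^2}\,v_1)^k$ with $v$ uniform on $S^{d-2}$ (Funk--Hecke, Laplace). So $P_k(\rho)=\rho^k+o(1)$ and $\sup_{l\ge k}|P_l(\rho)|\le|\rho|^k+o(1)$ for each $k$.
\end{enumerate}

\section{Near minimizers are close to ellipsoids}\label{sec:global}

\begin{prop}\label{prop:global}
Under \eqref{eq:contra}, $\cH\to0$.
\end{prop}

Let $U_i$ be uniform in $K_i$ and let $\chi^2$ be an independent chi-squared variable with $d+2$ degrees of freedom. Choose $\lambda>0$ so that the laws $\nu_i$ of $\chi U_i/\lambda$ satisfy $\sum c_i\Cov\nu_i=nI$. With $\n_i=\lambda\|\cdot\|_i$, the measure $\nu_i$ is centered and log-concave, and
\[
f_i=\frac{d\nu_i}{d\gamma_d}=\lambda^de^{\ell_i},\qquad\ell_i(y)=\tfrac12\big(|y|^2-\n_i(y)^2\big).
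\]
Under $\nu_i$, the variable $\n_i^2$ is chi-squared with $d$ degrees of freedom. Therefore
\[
D:=\sum_ic_i\int\log f_i\,d\nu_i=N\log\lambda .
\]
The radial projection of $\nu_i$ is $e^{\Omega_i}\sigma$, and relative entropy dominates the squared Hellinger distance. So $\cH\le CD$, and it suffices to prove $D\to0$.

We have $\int|\ell_i|\,d\nu_i\le C(1+D)$. In
\[
2\ell_i=\chi^2(|U_i|^2/\lambda^2-1)+\chi^2(1-\|U_i\|_i^2)
\]
the last term has bounded moments, so (T2) gives $\int\ell_i^2\,d\nu_i\le C(1+D)^2$.

\subsection{The F\"ollmer processes}

Let $W(t)$ be a Brownian motion in $\M$, so that $W_i=W^Ta_i$ is one in $\R^d$. Let $P_s$ be the heat semigroup. F\"ollmer's process is the solution of
\[
dY_i=dW_i+\alpha_i\,dt,\qquad\alpha_i(t)=\nabla\log P_{1-t}f_i(Y_i(t)),\qquad Y_i(0)=0 .
\]
We recall its standard properties \cite{Leh,EM}. Omitting the time means $t=1$. The law of the path is Wiener measure weighted by $f_i$ of the endpoint. So $Y_i\sim\nu_i$, and $Y_i(t)$ has the law of $tY_i+\sqrt{t(1-t)}\,G$ for an independent standard Gaussian $G$. The drift is a martingale starting at $0$, with $d\alpha_i=H_i\,dW_i$ and $H_i=\nabla^2\log P_{1-t}f_i(Y_i(t))$. Finally,
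\begin{equation}\label{eq:ito}
\log f_i(Y_i)=\int_0^1\alpha_i\cdot dW_i+\frac12\int_0^1|\alpha_i|^2dt .
\end{equation}
Put $w_i=\int_0^1\alpha_i\,dt$. For the nonnegative quadratic form $\mathsf q(\alpha)=\sum c_i|\alpha_i|^2-|\sum c_ia_i\otimes\alpha_i|^2$, put
\[
\Delta=\frac12\int_0^1\mathsf q(\alpha(t))\,dt-\frac12\mathsf q(w)\ \ge0 .
\]

\begin{lem}\label{lem:delta}
$\E\Delta\ge cD$ and $\E\Delta^2\le C(1+D)^2$.
\end{lem}

\begin{proof}
The second bound follows from $\Delta\le\frac12\sum c_i\int|\alpha_i|^2$, from \eqref{eq:ito}, and from the bound on $\int \ell_i^2d\nu_i$. For the first, the martingale property gives
\[
\E\Delta=\frac14\int_0^1t(1-t)\sum_{i,j}c_ic_j\rho_{ij}^2\,\E\|H_i-H_j\|_{HS}^2\,dt .
\]
Since $H_i$ is a functional of $W_i$, the chaos expansion gives, for $i\ne j$,
\[
\E\|H_i-H_j\|^2\ge(1-|\rho_{ij}|)(\Var H_i+\Var H_j)+\|\E H_i-\E H_j\|^2 .
\]
Let $J=\sum\frac{c_i}n\E\alpha_i\alpha_i^T$. Gaussian integration by parts gives $\E(H_i+\alpha_i\alpha_i^T)=\Cov\nu_i-I$, so $\sum\frac{c_i}n\E H_i=-J$. Put $v=\sum\frac{c_i}n\E\|H_i+J\|_{HS}^2$ and $j=\tr J$. Using \eqref{eq:gap} we obtain
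\[
\E\Delta\ge c\int_0^1t(1-t)v\,dt,\qquad j'=v+\|J\|_{HS}^2,\qquad\int_0^1(1-t)j'\,dt=\int_0^1j\,dt=\frac{2D}n .
\]

By (T1), $Y_i(t)$ has Poincar\'e constant at most $Ct$. The vector $\E[Y_i\,|\,Y_i(t)]=Y_i(t)+(1-t)\alpha_i$ has Jacobian $\Sigma_i=I+(1-t)H_i$. The conditional covariance is $(1-t)\Sigma_i$, and $0\le\Sigma_i\le I/t$ by log-concavity. Hence
\[
\Cov\nu_i\le Ct\,\E\Sigma_i^2+(1-t)\E\Sigma_i\le C\,\E\Sigma_i .
\]
Averaging over $i$ gives $(1-t)J\le(1-c)I$, and so $\int_0^1(1-t)v\,dt\ge cD$. The Poincar\'e inequality for $\alpha_i$ gives $j\le Ctj'$. Thus $\int_0^\epsilon v\le j(\epsilon)\le(2\epsilon)^cj(1/2)\le C\epsilon^cD$. Choosing $\epsilon$ small finishes the proof.
\end{proof}

\begin{lem}\label{lem:size}
The variable
\[
\cN=1+D+\sum_{i,j}\Big(|W_j\cdot w_i|+\Big|\int_0^1\alpha_i\cdot dW_j\Big|+\int_0^1|\alpha_i|^2dt\Big)
\]
satisfies $\E\cN\le C(1+D)$, and $\n_i(Y_i)^2=|W_i|^2+O(\cN)$.
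\end{lem}

\begin{proof}
The last claim follows from \eqref{eq:ito}. As $W_j-\rho_{ij}W_i$ is independent of $w_i$, only $W_i\cdot w_i$ needs an argument. By It\^o's formula,
\[
2W_i\cdot w_i+|w_i|^2=2\int_0^1Y_i(t)\cdot\alpha_i\,dt+2\int_0^1(Y_i(t)-W_i(t))\cdot dW_i .
\]
Since $\ell_i$ is homogeneous of degree two, $y\cdot\nabla f_i=2\ell_if_i$. Applying $P_s$, with $s=1-t$ and $t=e^{-2\tau}$, gives
\[
y\cdot\nabla P_sf_i(y)=2t\,P_s(\ell_if_i)(y)-s\,(\mathcal LT_\tau f_i)(y/\sqrt t).
\]
Hence $\E|Y_i(t)\cdot\alpha_i|\le2\int|\ell_i|d\nu_i+2\|\tau\mathcal LT_\tau f_i\|_1$. Let $\pi_k$ be the mass of the part of $f_i$ where $e^{k-1}<f_i\le e^k$. By (T4) with $p=1+1/k$, this part contributes at most $Ck\pi_k^{k/(k+1)}\le Ck(\pi_k+2^{-k})$. The part where $f_i\le1$ contributes at most $C$. The total is at most $C(1+D)$.
\end{proof}

\subsection{Varying the weights}

Let $\beta$ range over a small neighborhood of $\one=(1,\dots,1)$ in the hyperplane $\sum c_i\beta_i=n$. Put $Q_\beta=\sum c_i\beta_ia_ia_i^T$ and
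\[
X^\beta=\sum_ic_i\beta_ia_i\otimes Y_i=Q_\beta\Big(W+\int_0^1\alpha^\beta dt\Big),\qquad\alpha^\beta=Q_\beta^{-1}\sum_ic_i\beta_ia_i\otimes\alpha_i .
\]
Girsanov's theorem, with a stopping time and Fatou's lemma, gives for $\Phi\ge0$
\[
\int_\M\Phi\ge(2\pi)^{N/2}(\det Q_\beta)^d\,\E\Big[\Phi(X^\beta)\exp\Big(\tfrac12\Big|W+\!\int\!\alpha^\beta\Big|^2-\!\int\!\alpha^\beta\cdot dW-\tfrac12\!\int\!|\alpha^\beta|^2\Big)\Big].
\]
At $\beta=\one$ the exponent equals $\Delta+\frac12\sum c_i\n_i(Y_i)^2-N\log\lambda$, by \eqref{eq:ito}. For other $\beta$ it changes by $O(|\beta-\one|\cN)$. So for Borel $A\subseteq\M$,
\begin{equation}\label{eq:gir}
\frac{\lambda^N}{(2\pi)^{N/2}}\int_Ae^{-n\lambda^2g^2/2}\ \ge\ \E\big[\one_A(X^\beta)\,e^{\Delta+\Gamma_\beta}\big],
\end{equation}
where
\[
\Gamma_\beta=d\log\det Q_\beta+\tfrac12\Big(\sum_ic_i\n_i(Y_i)^2-n\lambda^2g(X^\beta)^2\Big)-C|\beta-\one|\cN .
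\]
For $A=\M$ the left side is $|Z|/V_0\le1+o(1)$. When all the bodies are $B$, we have $\lambda=1$ and $\alpha_i=0$, and \eqref{eq:gir} is an identity once the last term of $\Gamma_\beta$ is dropped.

We next show that $\beta$ can be read off from the point. For $x\in\M$ put
\[
\dev x=\|xx^T/d-I\|,\qquad h(x)=\frac n{\sum_jc_j/|x_j|},\qquad\beta^0_i(x)=\frac{h(x)}{|x_i|}.
\]
The map $\Psi_x(\beta)=\beta-\beta^0(Q_\beta^{-1}x)$ is a smooth function of $\beta$ and $xx^T/d$. At $(\one,I)$ it vanishes, and its differential in $\beta$ is $\dot\beta_i\mapsto\dot\beta_i-\sum_jc_j\rho_{ij}^2\dot\beta_j$. By \eqref{eq:gap} this is invertible on the hyperplane $\sum c_i\dot\beta_i=0$, with determinant $\mathsf j\ge c$. For a fixed $R\ge1$ and $r=o(d^{-1/2})$, consider
\[
\mathcal W(R,r)=\big\{(\beta,x):\ \dev(Q_\beta^{-1}x)\le R/\sqrt d,\ \ |\Psi_x(\beta)|\le r\big\}.
\]
Let $\omega_r$ be the volume of an $(m-1)$-dimensional ball of radius $r$. By the inverse function theorem,
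\begin{equation}\label{eq:window}
|\{\beta:(\beta,x)\in\mathcal W(R,r)\}|\le(1+o(1))\,\omega_r/\mathsf j
\end{equation}
for all $x$, with asymptotic equality when $\dev x\le cR/\sqrt d$. Note also that the Gram matrix of $Q_\beta^{-1}X^\beta$ is $WW^T+O(\cN)$.

\begin{lem}\label{lem:bounded}
$D$ is bounded.
\end{lem}

\begin{proof}
Suppose $D\ge1$. By Lemmas \ref{lem:delta} and \ref{lem:size} and the Paley--Zygmund inequality, there is a constant $R$ such that with probability at least $c$,
\[
\Delta\ge cD,\quad\cN\le RD,\quad\dev W\le R/\sqrt d,\quad|\n_i(Y_i)^2-d|\le R\sqrt d\ \text{ for all } i .
\]
On this event let $\hat\beta_i$ be proportional to $1/\n_i(Y_i)$, and let $|\beta-\hat\beta|\le1/d$. Then $|\beta-\one|\le C/\sqrt d$, and $d\log\det Q_\beta\ge-C$ because $\tr Q_\beta=n$. Also $\lambda g(X^\beta)\le\max_i\beta_i\n_i(Y_i)$, which is at most $1+C/d$ times the weighted harmonic mean of the $\n_i(Y_i)$. So $\Delta+\Gamma_\beta\ge cD-C$.

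Averaging \eqref{eq:gir} over $\beta$, with $A=\M$, gives $e^{cD}\le Cd^m$. Hence $D\le C\log d$. Now $\hat\beta=\beta^0(W)+O(D/d)$ by Lemma \ref{lem:size}, so the pairs $(\beta,X^\beta)$ just considered lie in $\mathcal W(2R,CD/d)$. Apply \eqref{eq:gir} to the sections of this set, integrate in $\beta$, and use \eqref{eq:window}. The result is $e^{cD}\le CD^{m-1}$.
\end{proof}

Put
\[
\Gamma_0=d\log\det Q_{\beta^0(W)}+\tfrac12\big(|W|^2-nh(W)^2\big).
\]
Then $|\Gamma_0|\le CR^2$ when $\dev W\le R/\sqrt d$. Let $M=d^{1/20}$. The symbols $O_P$ and $o_P$ denote bounds in probability, uniform in $\beta$.

\begin{lem}\label{lem:prob}
If $|\beta-\beta^0(W)|\le M/d$, then $\Gamma_\beta\ge\Gamma_0-o_P(1)$.
\end{lem}

\begin{proof}
We first claim that for a standard Gaussian $G$ independent of $Y_i$,
\begin{equation}\label{eq:probe}
\n_i\big(Y_i\pm G/(M\sqrt d)\big)\le\n_i(Y_i)+O_P(d^{-1/2}).
\end{equation}
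Let $v=\pm G/\sqrt d$ and $A=\{|\ell_i|\le R\}$. By Lemma \ref{lem:bounded}, $\nu_i(A)\ge1-C/R$ and $f_i\le Ce^R$ on $A$. Call $y\in A$ bad if $y+tv\notin A$ for all $t\in[1/M,1]$. On a line parallel to $v$, the bad parameters meet each unit interval in a set of diameter at most $1/M$. So for $|v|\le2$ the bad set has $\gamma_d$-measure at most $C/M$. If $y$ and $y+tv$ lie in $A$ and $0\le t\le 1$, then
\[
\n_i(y+tv)^2-\n_i(y)^2\le4R+2|y\cdot v|+|v|^2 .
\]
Convexity of $\n_i$ now gives \eqref{eq:probe}.

Write $\n_i(Y_i)=|W_i|+\epsilon_i$, where $\epsilon_i=O_P(d^{-1/2})$. Then
\[
\bar h:=\frac1n\sum_ic_i\beta_i\n_i(Y_i)=h(W)+\frac1n\sum_ic_i\epsilon_i+O_P(M/d).
\]
It follows that $\sum c_i\n_i(Y_i)^2-n\bar h^2=|W|^2-nh(W)^2+o_P(1)$. So it suffices to show $\lambda g(X^\beta)\le\bar h+o_P(d^{-1/2})$, and we may assume $\lambda g(X^\beta)>\bar h$.

Let $\xi$ be a subgradient of $\lambda g$ at $X^\beta$ and put $\eta_i=c_i\xi_i$. Then $\lambda g(X^\beta)=\sum\beta_i\eta_i\cdot Y_i$. There are $q_i\ge0$ with $\sum q_i=1$ and $\eta_i\cdot y\le q_i\n_i(y)$ for all $y$. Since $\beta_i\n_i(Y_i)=\bar h+O_P(M/\sqrt d)$, our assumption forces
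\[
q_i\n_i(Y_i)-\eta_i\cdot Y_i=O_P(M/\sqrt d).
\]
With \eqref{eq:probe} this gives $\eta_i\cdot G=O_P(M^2)$.

Taking $G$ independent of everything shows that $|\eta_i|=O_P(M^2)$. Hence $\eta_i\cdot W_i=\eta_i\cdot(Y_i-w_i)=q_i\sqrt d+O_P(M^2)$. We may also take $G=W^Te$ for a unit vector $e\perp a_i$. Together these show that $\Xi=W\xi^T/\sqrt d$ satisfies $\Xi a_i=(q_i/c_i)a_i+O_P(M^2/\sqrt d)$. By \eqref{eq:eig}, $q_i=c_i/n+O_P(M^2/\sqrt d)$. Therefore
\[
\lambda g(X^\beta)\le\sum_iq_i\beta_i\n_i(Y_i)=\bar h+O_P(M^3/d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
Fix $R$ and let $\mathcal T_R=\{\dev W\le R/\sqrt d\}$. Integrate \eqref{eq:gir} over the sections of $\mathcal W(2R,M/d)$. On $\mathcal T_R$, the point $(\beta,X^\beta)$ lies in this set for all but a fraction $o_P(1)$ of the ball $|\beta-\beta^0(W)|\le M/d$. So \eqref{eq:window} and Lemma \ref{lem:prob} give
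\[
|Z|/V_0\ge\mathsf j\,\E\big[\one_{\mathcal T_R}e^{\Gamma_0+\min(\Delta,1)}\big]-o(1).
\]
For balls we use the identity instead, with $\mathcal W(R,M/d)$. There
\[
g_*(Q_\beta W)\ge W\cdot Q_\beta W/h_*(W)=h(W)+O(RM/d).
\]
Points with $\dev x>cR/\sqrt d$ contribute at most their Gaussian measure, since $ng_*^2\ge|x|^2$. Thus
\[
|Z_*|/V_0\le\mathsf j\,\E\big[\one_{\mathcal T_R}e^{\Gamma_0}\big]+C/R^2+o(1).
\]
Suppose $D$ stays away from $0$ along a subsequence. By Lemma \ref{lem:delta} there are $\epsilon,R_0>0$ with $\PP(\mathcal T_{R_0}\cap\{\Delta\ge\epsilon\})\ge\epsilon$. For $R\ge R_0$ the two expectations then differ by at least a positive constant independent of $R$. For large $R$ this contradicts \eqref{eq:contra}.
\end{proof}

\section{Decompositions near the ball}\label{sec:dec}

From now on $\cH\to0$. It may do so arbitrarily fast, so every error must be small compared with $\cH$. Let $\hat\Omega_i$ be $\Omega_i$ truncated at $\pm1$. Since $\int e^{\Omega_i}d\sigma=1$,
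\begin{equation}\label{eq:basic}
\int\hat\Omega_i^2\,d\sigma+\Big|\int\hat\Omega_i\,d\sigma\Big|\le C\cH .
\end{equation}

\subsection{Slopes}

Let $\varphi_i$ be the restriction of $\|\cdot\|_i$ to the sphere, and let $S=\max_i\max\varphi_i$. The gauges are $S$-Lipschitz, and
\[
S=o(\sqrt d).
\]
Indeed, if $K_i\subset\{y\cdot e\le t/\sqrt d\}$, then $\Omega_i\le-1$ on the cap $\{u\cdot e\ge2t/\sqrt d\}$, and for bounded $t$ this contradicts $\cH\to0$. Put
\[
\cI=\sum_i\frac1{d-1}\int|\nabla\varphi_i|^2d\sigma,\qquad L=d^{3/4}.
\]
A \emph{flag} is a pair $(u,E)$, where $u$ is a unit vector in a subspace $E$.

\begin{lem}\label{lem:slope}
We have $\sigma(|\nabla\varphi_i|>1)\le C\cH$. For a uniformly random flag with $\dim E\le n+1$, there is a variable $\mathsf r_i\ge0$ with $\E\mathsf r_i^2=o(\cI)$ such that
\[
\|u+v\|_i\le\varphi_i(u)+\nabla\varphi_i(u)\cdot v+\mathsf r_i|v|+L|v|^2\qquad\text{for }v\in E\cap u^\perp .
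\]
\end{lem}

\begin{proof}
Let $\varphi(t)=\|u\cos t+e\sin t\|_i$ along a random great circle, and let $\psi=\varphi'$. This is a stationary process. Convexity gives $\psi'\ge-\varphi\ge-S$, and
\[
\|u+te\|_i=\sqrt{1+t^2}\,\varphi(\arctan t)\ge\varphi(0)+t\psi(0).
\]
Take $t=d^{-1/2}$. If $\psi(0)>4/\sqrt d$, then $|\Omega_i|>1$ at one of the two points, so this has probability at most $C\cH$. Given $|\nabla\varphi_i(u)|>1$ it has probability at least $c$. This proves the first claim.

Let $\kappa=d^{-1/4}$, $\mu>0$ and $\chi(x)=\operatorname{sign}(x)(|x|-\mu/4)_+$. The variable $\chi(\psi(\kappa\mu/S))-\chi(\psi(0))$ has mean zero. It is at least $-\kappa\mu$, and it is negative only if $|\psi(0)|>\mu/8$. It is at least $\mu/4$ if $\psi(t)-\psi(0)\ge\mu$ for some $0\le t\le\kappa\mu/S$. So the last event has probability at most $4\kappa\,\PP(|\psi(0)|>\mu/8)$.

Let $\mathsf r=\sup_{t\ge0}(\psi(t)-\psi(0)-2St/\kappa)$. If $\mathsf r>x$, that event occurs for some $\mu=2^jx$ with $j\ge0$. Summing over $j$ and integrating in $x$ gives $\E\mathsf r^2\le C\kappa\cI$. Moreover $\frac d{dt}\|u+te\|_i\le\psi(0)+\mathsf r+CSt/\kappa$ for $t\ge0$, and $S/\kappa=o(L)$. Apply this to $\pm e$, for $e$ in a random orthonormal basis of $E\cap u^\perp$, and use convexity.
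\end{proof}

For a flag with $\dim E=n$, let $s_i(u,E)$ be the least $s\ge0$ such that
\[
\|u+v\|_i\le\varphi_i(u)+s|v|+L|v|^2\qquad\text{for }v\in E\cap u^\perp.
\]
By the lemma, $\E s_i^2\le C\cI$ for a uniform flag.

\subsection{Reduction to one orbit}

Let $\mu$ be the cone probability measure of $\partial Z_*$ and let $F=-N\log g$. Then $|Z|/|Z_*|=\int e^Fd\mu$. Let $Z_0\subset\R^{n\times n}$ be the body $Z_*$ for $d=n$. Under $\mu$ we can write $x=x_0U$, where $U$ is a uniform $n\times d$ matrix with orthonormal rows. The point $x_0\in\partial Z_0$ is independent of $U$, with density proportional to $|\det x_0|^{d-n}$ with respect to the cone measure of $Z_0$. Let $E$ be the row space of $U$. Then $Z_*\cap(\R^n\otimes E)=Z_0U$.

Call $x_0$ \emph{regular} if $\|x_0x_0^T-I\|\le d^{-1/4}$. Since $|x_0|^2\le n$ and $I\in\partial Z_0$, the density is at most $e^{-c\sqrt d}$ at all other points.

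\begin{lem}
The integral of $e^F-1$ over the non-regular points is at least $-o(\cH+\cI)$.
\end{lem}

\begin{proof}
Choose a decomposition of $x_0$ and a normal to $Z_0$ at $x_0$, and multiply by $U$. This gives $x=\sum c_ia_i\otimes t_iu_i$ with $t_i\in[0,1]$, and a normal $\theta$ with $\theta\cdot x=1$. Given $x_0$, each $(u_i,E)$ is a uniform flag. Let $s=\max_is_i(u_i,E)$ and $r_i=1/\varphi_i(u_i)$. Outside an event of probability $C\cH+Cd^2\cI$ we have $s\le1/d$ and all $|\Omega_i(u_i)|\le c$, for a small constant $c$. Assume this.

Put $\epsilon=1/d$ and $\epsilon'=\epsilon(1-2s^2)$. For a unit vector $e\in E$ with component $v$ orthogonal to $u_i$,
\[
\|(r_i-\epsilon)u_i+\epsilon'e\|_i\le1-\tfrac12(\epsilon-\epsilon')+\epsilon'\big(s|v|-\tfrac14|v|^2\big)\le1 .
\]
As $\epsilon B\subset K_i$, convexity gives $K_i\supset(r_i-\epsilon)t_iu_i+\epsilon'(B\cap E)$. Hence
\[
Z\supset(1-\epsilon)x+z+\epsilon'Z_0U,\qquad z=\sum_i(r_i-1)c_ia_i\otimes t_iu_i .
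\]
Let $\mathsf b(x_0,t)$ be the supremum of $g_*(x+y)-1-\theta\cdot y$ over $y\in\R^n\otimes E$ with $|y|\le t$. Put $y=((\theta\cdot z)x-z)/\epsilon$, so that $\theta\cdot y=0$ and $|y|\le C\max_i|\Omega_i(u_i)|$. Put $\vartheta=2s^2+\frac12\mathsf b(x_0,2|y|)$, which is at most $\frac12$. Then
\[
g_*((1-\vartheta)x+y)\le\tfrac12-\vartheta+\tfrac12g_*(x+2y)\le1-2s^2 .
\]
This means that $(1+\theta\cdot z-\epsilon\vartheta)x\in Z$, so $e^F\ge1+N\theta\cdot z-n\vartheta$.

Here $N\theta\cdot z$ is a combination of the quantities $d(r_i-1)=\Omega_i+O(\Omega_i^2)$, with bounded coefficients depending only on $x_0$. By \eqref{eq:basic},
\[
\E[e^F\,|\,x_0]\ge1-C\cH-Cd^2\cI-C\sum_i\int\mathsf b(x_0,C|\hat\Omega_i|)\,d\sigma .
\]
By convexity, $\mathsf b(\cdot,t)$ is at most a sum of second differences of the gauge of $Z_0$ with step $Ct$. The Hessian of this gauge is a locally finite measure. So, by homogeneity, the integral of $\mathsf b(\cdot,t)$ against the cone measure is at most $Ct^2$ for bounded $t$. The density bound $e^{-c\sqrt d}$ completes the proof.
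\end{proof}

By \eqref{eq:contra} we can therefore fix a regular $x_0$ such that, with expectation over $U$,
\begin{equation}\label{eq:orbit}
\E e^{F(x)}\le1+o(\cH+\cI).
\end{equation}
After a rotation, $x_0=I+o(1)$. A normal $\theta$ to $Z_0$ at $I$ has every $\theta_i$ parallel to $a_i$, so it is a multiple of $I$ by \eqref{eq:eig}. Hence a normal at $x_0$ with $h_*(\theta)=n$ is $I+o(1)$, and $x_0=\nabla h_*(\theta)$. Multiplying by $U$, we get
\[
x=\sum_ic_ia_i\otimes u_i,\quad u_i=\frac{\theta_i}{|\theta_i|},\quad u_i\cdot u_j=\rho_{ij}+o(1),\quad p_i:=c_i|\theta_i|=c_i+o(1),\quad\sum_ip_i=n .
\]
The map $(v_i)\mapsto\sum c_ia_i\otimes v_i$, defined for $v_i\in E\cap u_i^\perp$, takes values in $(\R^n\otimes E)\cap\theta^\perp$. It is onto at $x_0=I$, by \eqref{eq:eig}. So by continuity it is onto here, with a right inverse of norm at most $C$.

\subsection{Rebalancing}

A decomposition of $x$ bounds $g(x)$ by the largest of the gauges of its terms. The next lemma replaces this maximum by an average.

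\begin{lem}\label{lem:reb}
Let $R_i$ be rotations with $\|R_i-I\|\le C\kappa/\sqrt d$, where $\kappa\le1$, and put $y_i=R_iu_i$. Let $\omega_i\le\Omega_i(y_i)$ with $|\omega_i|\le1$. Let $\kappa+\sum|\omega_i|\le\mathsf N\le C\sqrt d$, and suppose
\[
\sum_ic_ia_i\otimes y_i=x+e+e',\qquad|e|\le C\mathsf N/d,\qquad|e'|\le C\mathsf N^2d^{-3/2},
\]
with $e\in\R^n\otimes E$ and $e'\in\R^n\otimes E^\perp$. Then, with $s=\max_is_i(y_i,R_iE)$,
\[
F(x)\ge\sum_ip_i\Big(\omega_i-\frac d2|y_i-u_i|^2\Big)-Cs\mathsf N-o(1)\mathsf N^2 .
\]
\end{lem}

\begin{proof}
Define $t$ and $\tau_i$ by $1+\tau_i=te^{\omega_i/d}$ and $\sum p_i\tau_i=-\theta\cdot e$. Note that $-\theta\cdot e=\frac12\sum p_i|y_i-u_i|^2$. By Jensen's inequality, $-N\log t$ is at least the main term above. There are $v_i\in E\cap u_i^\perp$ with
\[
\sum_ic_ia_i\otimes(\tau_iu_i+v_i)=-e,\qquad|\tau_i|+|v_i|\le C\mathsf N/d .
\]
The vectors $\tilde y_i=R_i((1+\tau_i)u_i+v_i)$ satisfy $\|\tilde y_i\|_i\le t+s|v_i|+2L|v_i|^2$. Also $\sum c_ia_i\otimes\tilde y_i=x+e''$ with $|e''|\le C\mathsf N^2d^{-3/2}$. The vectors $\tilde y_i-e_i''$ decompose $x$ exactly, so
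\[
g(x)\le t+C\big(s\mathsf N/d+L\mathsf N^2/d^2+S\mathsf N^2d^{-3/2}\big).
\]
It remains to recall that $L=o(d)$ and $S=o(\sqrt d)$.
\end{proof}

\begin{lem}\label{lem:I}
$\cI=o(\cH)$.
\end{lem}

\begin{proof}
Say the index $1$ gives the largest term of $\cI$, and put $\zeta_i=\zeta_i^1$. Let $e$ be a uniform unit vector in $E^\perp$, and apply Lemma \ref{lem:slope} to the flags $(u_i,E^+)$, where $E^+=E\oplus\R e$. With everything evaluated at the $u_i$, put
\[
\Sigma=\sum_ip_i\zeta_i\nabla\varphi_i\cdot e,\quad s=\sum_i|\Pi_{E^+}\nabla\varphi_i|,\quad\mathsf r=\sum_i\mathsf r_i,\quad\omega=\sum_i|\Omega_i|,
\]
where $\Pi$ denotes orthogonal projection. Let $\mathcal E$ be the event that all $|\Omega_i|<1$ and all $|\nabla\varphi_i|\le1$. Its complement has probability at most $C\cH$.

On $\mathcal E$ let $t_0=-\Sigma/(C_1L)$, for a large constant $C_1$. Define $t$ and $\tau_i$ by
\[
(1+\tau_i)\varphi_i+t_0\zeta_i\nabla\varphi_i\cdot e=t,\qquad\sum_ip_i\tau_i=0 .
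\]
As in the last proof, $x$ is decomposed by vectors $(1+\tau_i)u_i+v_i+t_0\zeta_ie$, where $|\tau_i|+|v_i|\le C(\omega/d+s|t_0|)$. Their gauges are at most
\[
t+C\big((s+\mathsf r)|v_i|+\mathsf r|t_0|+L|v_i|^2+Lt_0^2\big).
\]
Since $-N\log t\ge\sum p_i\Omega_i-dt_0\Sigma-Cs\omega$, we get
\[
F\ge\sum_ip_i\Omega_i+d^{1/4}\big(c\Sigma^2-Cs^3-C\mathsf rs\big)-C(s+\mathsf r+\omega)\omega .
\]
Now $\E s^2\le C\cI$ and $\E s^3\one_{\mathcal E}\le C\cI/\sqrt d$. So \eqref{eq:orbit} and \eqref{eq:basic} imply
\[
\E\Sigma^2\one_{\mathcal E}=o(\cH+\cI).
\]

For a lower bound let $G_i=\nabla e^{-\hat\Omega_i/d}=\one_{|\Omega_i|<1}\nabla\varphi_i$. As $|\nabla\varphi_i|^2\le S^2=o(d)$, the complement of $\mathcal E$ contributes $o(\cH)$. Also $\E|\Pi_EG_i|^2\le C\cI$. Hence
\[
\E\Sigma^2\one_{\mathcal E}\ge\frac1d\,\E\Big|\sum_ip_i\zeta_iG_i(u_i)\Big|^2-o(\cH+\cI).
\]
The diagonal terms give at least $c\cI-o(\cH)$. The part of $G_i$ of degree at most $k$ comes from the part of $e^{-\hat\Omega_i/d}$ of degree at most $k+1$, so its squared norm is at most $C_k\cH/d$. By (T7), with $k$ arbitrarily large, the cross terms are $o(\cH+\cI)$. Thus $\cI=o(\cH+\cI)$.
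\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{sec:local}

We now know that $\E e^F\le1+o(\cH)$, and that $\E s_i^2=o(\cH)$ for uniform flags. We contradict this by choosing better decompositions of $x$.

\subsection{Moving one point}

Fix $i$ and a probability density $\varrho$ on the sphere, and put $\tau=\sum_{k\ge1}\|\varrho_k\|^2/k$. Couple $u_i$ optimally with a point of law $\varrho\sigma$, independently of $U$ given $u_i$. If this point equals $(u_i+w)/|u_i+w|$ with $w\perp u_i$ and $|w|\le d^{-1/2}$, use this $w$. Otherwise set $w=0$. By (T5), the second case has probability at most $C\tau$, and $d\,\E|w|^2\le C\tau$.

Let $R_i$ be the planar rotation taking $u_i$ to the direction of $u_i+w$. For $j\ne i$ write $u_j=\rho u_i+\sqrt{1-\rho^2}\,v$, with $v$ a unit vector orthogonal to $u_i$. Let $R_j$ be the planar rotation taking $v$ to the direction of $v+w'$, where $w'=\zeta_j^iw/(\zeta_i^i\sqrt{1-\rho^2})$. Put $y_j=R_ju_j$ for all $j$. This construction has three properties.

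\begin{enumerate}
\item[(a)] The law of $y_i$ has density at most $\varrho+1$, and is within $C\tau$ of $\varrho\sigma$ in total variation. Given $y_i$, the subspace $R_iE$ is uniform.
\item[(b)] For $j\ne i$ and $|\psi|\le1$, the expectations of $\psi(u_i,y_j,R_jE)$ and $\psi(u_i,u_j,E)$ differ by at most $C(\sqrt\tau\,\|\psi\|+\tau)$, where $\|\psi\|^2=\E\psi(u_i,u_j,E)^2$.
\item[(c)] Lemma \ref{lem:reb} applies with $\kappa=\sqrt d|w|$ and $\mathsf N=\mathsf N_0+\sum|\omega_j|$, where $\mathsf N_0=\kappa+d|\Pi_Ew|$. Moreover $\E\mathsf N_0^2\le C\tau$.
\end{enumerate}

Property (a) is clear. For (b), condition on $(u_i,w)$. Then $v$ is uniform in the unit sphere of $u_i^\perp$, and $v\mapsto R_jv$ has Jacobian $J=(1+v\cdot w')/|v+w'|^{d-1}$. We have $\E(\sqrt J-1)^2\le-\E\log J\le Cd|w|^2$. So the two laws have squared Hellinger distance at most $C\tau$, and (b) follows by Cauchy--Schwarz. For (c), $y_j$ differs from $u_j+\zeta_j^iw/\zeta_i^i$ by $O(\mathsf N_0/d)$ times $v+w'$, or times $u_i+w$ when $j=i$. The vectors $u_j+\zeta_j^iw/\zeta_i^i$ decompose $x$.

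\begin{lem}\label{lem:test}
Fix $C_0\ge2$. Suppose $\varrho\le C_0$ everywhere, $\varrho\le2$ on $\{\Omega_i<-1\}$, and $\tau\le\cH/C_0$. Then $\int(\varrho-1)\hat\Omega_i\,d\sigma\le C\cH$ for large $d$, with $C$ independent of $C_0$.
\end{lem}

\begin{proof}
Take $\omega_j=\hat\Omega_j(y_j)$. By (a)--(c), $\E\mathsf N^2\le CC_0\cH$ and $\E\min(s,1)^2\le C\tau+o(\cH)$. Outside an event of probability $C\cH$ we have $s\le1$ and all $\Omega_j(y_j)\ge-1$, so Lemma \ref{lem:reb} applies. For $j\ne i$, $\E\omega_j\ge-C\cH$ by (b) and \eqref{eq:basic}. Use $e^F\ge1+F$ on the good event and $e^F\ge0$ elsewhere. This gives $\E e^F\ge1+p_i\int\varrho\hat\Omega_i\,d\sigma-C\cH$.
\end{proof}

\subsection{The shape of a near minimizer}

Fix a small $\delta>0$. The constants $c,C$ will not depend on $\delta$, but $C_\delta$, $O_\delta$, the terms $o(\cdot)$ and the meaning of ``large $d$'' may. Put
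\[
\phi_i=\Omega_i\one_{|\Omega_i|\le\delta},\quad\cB_i=\{\Omega_i<-\delta\},\quad P_\delta=\sum_i\sigma(\cB_i),\quad m_i=\int_{\cB_i}(1-e^{\Omega_i})\,d\sigma .
\]

\begin{lem}\label{lem:shape}
There is $k_0=k_0(\delta)$ with the following properties. Write $\phi_i=\phi_i^\flat+\phi_i^\sharp$, where $\phi_i^\flat$ is the part of degree at most $k_0$. Then for large $d$:
\begin{enumerate}
\item[\rm(i)] $\int_{\{\Omega_i>\delta\}}e^{\Omega_i}d\sigma=o(\cH)$;
\item[\rm(ii)] $\|\phi_i^\sharp\|^2\le C\delta\cH$ and $\delta P_\delta\le C\cH$;
\item[\rm(iii)] $\|\phi_{i,1}\|^2+\|\sum_jc_j\phi_{j,2}\|^2\le C\delta\cH$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $A=\{\Omega_i>\delta\}$, so that $\sigma(A)\le C_\delta\cH$. For fixed $J\ge1$ take $\varrho=1+J(\one_A-\sigma(A))$. Then $\tau=o(\cH)$ by (T6), and Lemma \ref{lem:test} gives $J\delta\sigma(A)\le C\cH$. As $J$ is arbitrary, $\sigma(A)=o(\cH)$.

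Let $y$ be uniform in $K_i$ and $q=d(|y|^2-1)$. Since $\cH\to0$, we have $\PP(|q|<4)>1/2$. We claim that $\PP(q>M)\le\frac12\PP(q\ge4)$ for an absolute constant $M$. Given this,
\[
\PP(q\ge4)\le2\,\PP(4\le q\le M)\le C\sigma(A),
\]
and (i) follows because $\int_Ae^{\Omega_i}d\sigma\le e^2\sigma(A)+\PP(q\ge4)$.

By (T3) it suffices to prove the claim for a log-concave measure on a line with $\PP(|q|<4)>1/2$. Parametrize the line so that $q=t^2+q_0$. Write $\{q\ge4\}=\{|t|\ge t_1\}$ and $\{q>M\}=\{|t|>t_2\}$. The set $\{|q|<4\}$ has length at most $2l$, where $l=\min(t_1,8/t_1)$. So the standard deviation of $t$ is at most $Cl$, and its median $t_*$ lies in $(-t_1,t_1)$. Also $t_2-t_1\ge c\sqrt M\,l$. Tails are log-concave, so
\[
\PP(t>t_2)\le2\,\PP(t>t_*+t_2-t_1)\,\PP(t\ge t_1)\le(C/M)\,\PP(t\ge t_1).
\]
The left tail is treated in the same way.

(ii) Let $\bar\phi$ be $\Omega_i$ truncated at $\pm\delta$. Let $\psi=\bar\phi-\sum_k(1-\eta)^k\bar\phi_k$, with $\eta=c\delta^2$. The sum is a Poisson average of $\bar\phi$, so $|\psi|\le2\delta$ and $\psi(\hat\Omega_i-\bar\phi)\ge0$. The density $\varrho=1+\psi/(2\delta)$ has $\tau\le\eta\|\bar\phi\|^2/\delta^2\le\cH/2$. So Lemma \ref{lem:test} gives $\int\psi\bar\phi\,d\sigma\le C\delta\cH$. With $k_0=\lceil1/\eta\rceil$ this implies $\|\bar\phi^\sharp\|^2\le C\delta\cH$. By (T6), $\|\bar\phi^\flat\one_{\cB_i}\|^2=o(\cH)$. Hence $\delta^2\sigma(\cB_i)=\|\bar\phi\one_{\cB_i}\|^2\le C\delta\cH$. With (i) this also gives $\|\phi_i-\bar\phi\|^2\le C\delta\cH$.

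(iii) Let $q$ be a homogeneous harmonic polynomial of degree $k\in\{1,2\}$ with $\|q\|=1$. Its mean over $K_i$ is $\frac d{d+k}\int e^{(1+k/d)\Omega_i}q\,d\sigma$. Since $|q|\le2$ on at least half of $K_i$, (T2) bounds its $L^2$ norm on $K_i$. So, by (i), the directions with $\Omega_i>\delta$ contribute $o(\sqrt\cH)$. By (T6), bounded functions supported on $\{|\Omega_i|>\delta\}$ contribute $o(\sqrt\cH)$ as well. Elsewhere $e^{(1+k/d)\Omega_i}=1+\phi_i+O(\delta|\phi_i|)$. The mean is therefore $\int\phi_iq\,d\sigma+O(\delta\sqrt\cH)$, and \eqref{eq:pos} gives the claim.
\end{proof}

\subsection{Moving all the points}

Extend each $\phi_{j,k}$ to a homogeneous harmonic polynomial $\Theta_{j,k}[y,\dots,y]$, with $\Theta_{j,k}$ a symmetric traceless tensor. In this subsection $\nabla$ is the gradient in $\R^d$. Put
\[
\chi_j=\sum_{k=1}^{k_0}\frac{\phi_{j,k}}k,\qquad
\cQ=\sum d^{\,q-k}\big\|\Theta_{j,k}[u_{l_1},\dots,u_{l_q}]\big\|_{HS}^2 .
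\]
The last sum is over all $j$, all $1\le k\le k_0$, all $0\le q\le k$ and all $l_1,\dots,l_q$. For uniform $u$, the tensor $\Theta_{j,k}[u,\dots,u]$ with $q$ slots filled has harmonic entries and mean square at most $C_\delta d^{k-q}\|\phi_{j,k}\|^2$. Polarization and (T6) then give $\E\cQ^2\le C_\delta\cH^2$.

Let $\vartheta\in[0,1]$ be a fixed smooth function of $\cQ/\sqrt\cH$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\E\cQ\one_{\vartheta\ne1}=o(\cH)$. Define
\[
z_i=\frac\vartheta d\sum_j\zeta_i^j\,\Pi_{E^\perp}\nabla\chi_j(u_j),\qquad\bar y_i=\frac{u_i+z_i}{|u_i+z_i|},
\]
and
\[
T=\sum_ip_i\Big(\phi_i(\bar y_i)-\frac d2|\bar y_i-u_i|^2\Big).
\]
We have $\sum c_ia_i\otimes z_i=0$ and $d|z_i|^2\le C_\delta\vartheta\cQ=o(1)$. Let $\bar R_i$ be the planar rotation taking $u_i$ to $\bar y_i$.

\begin{lem}\label{lem:smooth}
For large $d$, the flags $(\bar y_i,\bar R_iE)$ have density at most $2$, and
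\[
\E e^T\ge1+c\cH+c\sum_im_i-C\sqrt\delta\,\cH .
\]
\end{lem}

\begin{proof}
Condition on the components of all the $u_j$ orthogonal to $u_i$. Then $u_i$ is uniform on a sphere of dimension $d-n$ with tangent space $E^\perp$. Differentiation along this sphere frees one slot of a tensor, so the gradient of $\cQ$ has length at most $C_\delta\sqrt d\,\cQ$. The covariant derivative of $\Pi_{E^\perp}\nabla\chi_j(u_j)$ is
\[
(u_i\cdot u_j)\,\Pi_{E^\perp}\nabla^2\chi_j(u_j)\,\Pi_{E^\perp}-\big(u_i\cdot\nabla\chi_j(u_j)\big)\Pi_{E^\perp}.
\]
Hence $\|Dz_i\|_{HS}\le C_\delta\sqrt\cQ$. As $\chi_j$ is harmonic,
\[
\operatorname{div}z_i=-\sum_j\zeta_i^j\,u_i\cdot\nabla\chi_j(u_j)+O_\delta\big(\sqrt\cQ\,(d^{-1}+\one_{\vartheta\ne1})\big).
\]
Splitting $u_i$ along $u_j$ and $u_j^\perp$ shows that $u_i\cdot\nabla\chi_j(u_j)$ has $L^2$ norm at most $2\|\phi_j\|$. The Jacobian of $u_i\mapsto\bar y_i$ is
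\[
J=\frac{\det(I+Dz_i+z_iz_i^T)}{(1+|z_i|^2)^{(d-n+1)/2}}=1+\operatorname{div}z_i+O_\delta(\cQ).
\]
Because of the cutoff, $J=1+o(1)$ uniformly. So the map is a diffeomorphism, which proves the density bound. Also $\E(J-1)^2\le C\cH$, and therefore
\[
\E\phi_i^\sharp(\bar y_i)-\E\phi_i^\sharp(u_i)=\E\big[\phi_i^\sharp(\bar y_i)(1-J)\big]=O(\sqrt\delta\,\cH).
\]

For the low degrees, Taylor's formula gives $\phi_i^\flat(\bar y_i)=\phi_i^\flat(u_i)+\nabla\phi_i^\flat(u_i)\cdot z_i+O_\delta(\cQ^{3/2})$. The entries of $\nabla\phi_{i,k}$ are harmonic of degree $k-1$. So (T7) gives
\[
\frac1d\,\E\big[\nabla\phi_{i,k}(u_i)\cdot\Pi_{E^\perp}\nabla\phi_{j,l}(u_j)\big]=\delta_{kl}\,k\rho_{ij}^{k-1}\langle\phi_{i,k},\phi_{j,k}\rangle+o(\cH).
\]
Put
\[
G_k=\sum_ic_i\|\phi_{i,k}\|^2-\sum_{i,j}c_ic_j\rho_{ij}^k\langle\phi_{i,k},\phi_{j,k}\rangle .
\]
The volume constraint and Lemma \ref{lem:shape}(i) give $\int\phi_i\,d\sigma=m_i-\frac12\|\phi_i\|^2+O(\delta\cH)$. Thus, up to errors $O(\sqrt\delta\,\cH)$,
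\[
\E T=\sum_ic_i\Big(m_i-\frac12\|\phi_i\|^2\Big)+\sum_{k=1}^{k_0}\Big(1-\frac1{2k}\Big)G_k,\qquad
\E T^2=\sum_ic_i\|\phi_i\|^2-\sum_{k=1}^{k_0}G_k .
\]
The second formula uses that $T$ is within $C\sqrt{\delta\cH}$ of $\sum c_i\phi_i^\flat(u_i)$ in $L^2$. Since $|T|\le C\delta$,
\[
\E e^T\ge1+\sum_ic_im_i+\frac12\sum_{k=2}^{k_0}\Big(1-\frac1k\Big)G_k-C\sqrt\delta\,\cH .
\]
For $k\ge2$,
\[
G_k=\frac12\sum_{i,j}c_ic_j\rho_{ij}^2\big(\|\phi_{i,k}\|^2+\|\phi_{j,k}\|^2-2\rho_{ij}^{k-2}\langle\phi_{i,k},\phi_{j,k}\rangle\big).
\]
By \eqref{eq:gap}, $G_k\ge c\sum_i\|\phi_{i,k}\|^2$ for $k\ge3$, and $G_2\ge c\sum_{i,j}\|\phi_{i,2}-\phi_{j,2}\|^2$. With Lemma \ref{lem:shape}(ii) and (iii) we get $\sum_{k=2}^{k_0}G_k\ge c\sum\|\phi_i\|^2-C\delta\cH$. Finally $\cH\le C\sum(\|\phi_i\|^2+m_i)$, by Lemma \ref{lem:shape}(i).
\end{proof}

\subsection{Conclusion}

We apply Lemma \ref{lem:reb} with $\omega_j=\phi_j(y_j)$, which is allowed when no $y_j$ lies in $\cB_j$. The points $y_j$ are chosen as follows.
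\begin{enumerate}
\item If no $u_j$ and no $\bar y_j$ lies in $\cB_j$, use the $\bar y_j$.
\item If no $u_j$ lies in $\cB_j$ but some $\bar y_j$ does, use the $u_j$.
\item Otherwise let $i$ be the first index with $u_i\in\cB_i$. Use the move of one point, for this $i$, with $\varrho$ the uniform density on the complement of $\cB_i$.
\end{enumerate}

In the third case $\tau=o(\cH)$, by (T6). For $j\ne i$ we have $\PP(u_i\in\cB_i,\ u_j\in\cB_j)=o(\cH)$, by (T6) and (T7). So by (a) and (b), the event that the third case occurs and either $s>1$ or some $y_j\in\cB_j$ has probability $o(\cH)$. On this event we use $e^F\ge0$. Off it, the error terms of Lemma \ref{lem:reb} have mean $o(\cH)$ in all three cases, because $\E\mathsf N^2\le C_\delta\cH$ while $s^2$ has mean $o(\cH)$.

The second and third cases together form an event $\mathcal R$ of probability at most $3P_\delta$, which tends to $0$. For a point $y$ with density at most $3$, Lemma \ref{lem:shape}(ii) and (T6) give
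\[
\E|\phi_j(y)|\one_{\mathcal R}\le C\sqrt{P_\delta}\,\big(\|\phi_j^\sharp\|+o(\sqrt\cH)\big)\le C\sqrt{\delta P_\delta\cH}.
\]
By (b), the same bound holds up to $o(\cH)$ for the points $y_j$, $j\ne i$, of the third case. So replacing $F$ by $T$ on $\mathcal R$ costs no more than this, and
\[
\E e^F\ge\E e^T-C\sqrt{\delta P_\delta\cH}-o(\cH).
\]
With \eqref{eq:orbit} and Lemma \ref{lem:smooth}, for every fixed $\delta$ below a constant $\delta_0$ and all large $d$,
\[
\cH+\sum_im_i\le C\sqrt{\delta P_\delta\cH}.
\]
This gives $\delta P_\delta\ge c\cH$. By Lemma \ref{lem:shape}(ii) it also gives $\sum m_i\le C\cH$. Use the first bound for $\delta_l=2^{-l}\delta_0$, $1\le l\le k$, and the second for $\delta=\delta_k$. We obtain
\[
C\cH\ge\sum_im_i\ge c\sum_{l=1}^k\delta_lP_{\delta_l}\ge ck\cH .
\]
As $k$ is arbitrary and $\cH>0$, this is a contradiction. Theorems \ref{thm:stab} and \ref{thm:main} are proved. \qed

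\section{A functional form and a question}\label{sec:app}

Inequalities between sets can be lifted to functions through their superlevel sets, as in \cite{Mel}. For $f=(f_1,\dots,f_m)$ put
\[
\square f(x)=\sup\Big\{\min_if_i(y_i):\ \sum_ib_i\otimes y_i=x\Big\}.
\]
Let $f_*=(f_1^*,\dots,f_m^*)$ be the tuple of symmetric decreasing rearrangements.

\begin{cor}
Let $b$ span $\R^n$ and let $d\ge d_0(b,1)$. Suppose $f_1,\dots,f_m:\R^d\to[0,\infty)$ are integrable, quasi-concave and equimeasurable. Then for every nonnegative nondecreasing $\psi$,
\[
\int_\M\psi(\square f)\ge\int_\M\psi(\square f_*).
\]
\end{cor}

\begin{proof}
For $t>0$ we have $\{\square f>t\}=\sum b_i\otimes\{f_i>t\}$. The sets $\{f_i>t\}$ are convex, with a common finite volume. Theorem \ref{thm:main} gives $|\{\square f>t\}|\ge|\{\square f_*>t\}|$, and the layer cake formula concludes.
\end{proof}

Schneider's family of vectors is simple for $n\ge2$. So the case $m=n+1$ of Theorem \ref{thm:stab}, with equal bodies, includes his conjecture for each fixed order in all sufficiently large dimensions.

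Our proof gives no explicit value of $d_0$. It uses convexity in both of its halves, and it uses the bound $\Lambda$ to keep the constants in \eqref{eq:gap} positive. We have not removed these restrictions, and we prove nothing about the product form of Melbourne's question for general functions.

\begin{ques}
Does \eqref{eq:main} hold for all Borel sets, of arbitrary volumes, once $d$ is large in terms of $b$?
\end{ques}

\end{document}
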